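# A Short Proof of the Regret Bounds for Private Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

Wang and Qin state matching upper and lower bounds on the SPO+ regret of two perturbed gradient methods, exponential descent and Gaussian descent. We give short, self-contained proofs. Both upper bounds, with the original step sizes, come from a single telescoping sum that needs neither smoothness nor a stability bound. The private lower bound, including its factor $\sqrt{\ln(1/\delta)}$, comes from Laplace's rule of succession and the inequality $1+u\le e^u$. Some of the original claims need correction, and we supply counterexamples. In particular, exponential descent is not differentially private.

*Key words:* Differential Privacy, SPO+ Loss, Potential Function, Minimax Regret.

## 1. Introduction

Organizations often learn the costs of an optimization problem from personal records. The Smart Predict-then-Optimize (SPO) framework of Elmachtoub and Grigas (2022) scores such predictions by the decisions they produce, and its SPO+ surrogate makes training convex. Differential privacy (Dwork et al. 2006) limits what the trained model reveals about any one record.

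Wang and Qin (henceforth WQ) combine the two. Their main result, Theorems 4, 5, 7 and 8 of their paper, is that two gradient methods have SPO+ regret of order $1/\sqrt n+h(\varepsilon,\delta)/n$, and that this order cannot be improved. Here $h=(e^\varepsilon-1)/(e^\varepsilon+1)$ for exponential descent and $h=\sqrt{d\ln(1/\delta)}/\varepsilon$ for Gaussian descent.

We make three contributions.

1. We derive both upper bounds from one potential function, whose expected change at each step directly bounds the *population* regret (Lemma 1).
2. We prove both lower bounds directly for i.i.d. samples from an explicit SPO+ instance. We need no fingerprinting code and no reduction from empirical to population risk.
3. We determine which constants can be uniform. For fixed dimensions and privacy parameters, all four rates hold as printed. If the constants must be independent of these parameters, then:
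   - WQ's Theorem 5 still holds.
   - Their Theorem 7 holds with $d$ read as the number of parameters.
   - Their Theorem 4 is false with the printed tuning and true after retuning.
   - Their Theorem 8 needs restrictions, and we prove it in the customary range of $(\varepsilon,\delta)$.

Two further corrections are needed. The privacy claim for exponential descent is false (Proposition 1), and a projection cannot in general be postponed to the last step (Section 3.3).

### 1.1. Related Literature

The simplest earlier analyses of noisy gradient descent at this rate that we know are those of Bassily et al. (2019, 2020). They combine three separate results: an empirical optimization bound, a stability bound proved by induction, and a theorem converting stability into generalization (Bousquet and Elisseeff 2002). WQ follow the same plan. We keep the sample-swapping identity of Bousquet and Elisseeff and the one-step monotonicity estimate of Bassily et al. (2020). Our new step is to place a neighboring run inside the potential, with a linearly decreasing weight. The distance between the runs then never has to be bounded, and no recurrence has to be solved. See Bansal and Gupta (2019) for potential proofs in optimization.

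The usual lower bound passes from population risk to empirical risk (Bassily et al. 2019), then to marginals (Bassily et al. 2014), then to fingerprinting codes (Bun et al. 2014). Linear losses and padding with uninformative records come from those papers. Repeating records to gain $\sqrt{\ln(1/\delta)}$ is due to Steinke and Ullman (2016). Later work replaces the codes by fingerprinting lemmas. The closest to ours is Steinke and Ullman (2017), who use the same correlation statistic. They give the posterior-mean calculation as intuition and then argue by differentiation and integration by parts. We use that calculation as the proof, and combine it with a truncated Donsker–Varadhan inequality.

### 1.2. Notations

The dataset $\mathcal D$ consists of $n$ independent records $z_i=(c_i,x_i)\in\mathbb R^d\times\mathbb R^p$ with law $\mathbb P$, integrable costs and bounded features. A matrix $B\in\mathbb R^{d\times p}$ predicts the cost $Bx$ and has $m=pd$ parameters. Norms are Euclidean (Frobenius for matrices), and $\|\cdot\|_1$ is the sum of the absolute entries.

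The decision set $S$ is compact, with $W=\max_{w\in S}\|w\|$. The parameter set $\mathcal B\ni0$ is closed and convex, with projection $\operatorname{Proj}$. The risk minimizer $B^*\in\mathcal B$ satisfies $\|B^*\|\le R$. The upper bounds hold for any comparator in $\mathcal B$ with this norm bound. Finally, $\tau=(e^\varepsilon-1)/(e^\varepsilon+1)$.

## 2. Preliminaries for Differential Privacy

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$ and all $\mathcal D,\mathcal D'$ that differ in one record.

Let $0\le\phi\le M$, and let $\mathcal D,\mathcal D'$ differ in at most $K$ records. Integrating over the level sets of $\phi$ and changing one record at a time gives *group privacy*:

$$\mathbb E\phi(\mathcal A(\mathcal D))\le e^{\varepsilon K}\,\mathbb E\phi(\mathcal A(\mathcal D'))+M\delta Ke^{\varepsilon(K-1)}.\tag{1}$$

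## 3. Preliminaries for SPO

### 3.1. The Loss and Its Smoothing

Let $w^*(c)$ minimize $\langle c,w\rangle$ over $S$. For $\mu\ge0$ define

$$\ell_\mu(B;c,x)=\max_{w\in S}\Big\{\langle c-2Bx,\;w-w^*(c)\rangle-\frac\mu2\|w\|^2\Big\}.$$

The SPO+ loss is $\ell=\ell_0$, and

$$\ell_\mu\le\ell\le\ell_\mu+\mu W^2/2.\tag{2}$$

As a maximum of affine functions, $\ell_\mu$ is convex and $L$-Lipschitz in $B$, where one may take $L=4W\sup\|x\|$. We write $\nabla\ell_\mu$ for a fixed measurable choice of subgradient. We allow $\mu>0$ only to cover WQ's algorithms, whose analysis takes $\mu$ to be at most half the step size.

Let $\mathcal L$ and $\mathcal L_\mu$ be the expectations of $\ell$ and $\ell_\mu$ under $\mathbb P$. An algorithm with output $B$ has regret $\mathcal R(\mathbb P)=\mathbb E\mathcal L(B)-\mathcal L(B^*)$.

### 3.2. The Cube Instance

Take $S=[-d^{-1/2},d^{-1/2}]^d$ and $\|x\|\le1$, so that $W=1$ and $L=4$. For $v\in\{\pm1\}^d$ we have $w^*(2v)=-v/\sqrt d$. Maximizing coordinate by coordinate gives

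$$\ell(B;2v,x)=\frac4{\sqrt d}\sum_{j=1}^d\big(1-v_j(Bx)_j\big)_+.$$

In particular, the loss is affine on the unit ball:

$$\ell(B;2v,x)=4\sqrt d-\frac4{\sqrt d}\langle v,Bx\rangle\qquad(\|B\|\le1).\tag{3}$$

Both lower bounds use this instance, with $\mathcal B$ the unit ball. They apply to algorithms with output in $\mathcal B$.

### 3.3. Perturbed Descent

Both methods start at $B_1=0$ and iterate

$$g_t=\frac1n\sum_{i=1}^n\nabla\ell_\mu(B_t;z_i),\qquad B_{t+1}=\operatorname{Proj}\big(B_t-\eta(U_t+\xi_t)\big).\tag{4}$$

Here $U_t$ is a fresh draw from a law that depends only on $g_t$, and $\xi_t\sim\mathcal N(0,\sigma^2I_m)$ is independent noise, possibly zero. The trained parameter is $\bar B=\frac1T\sum_{t=1}^TB_t$. For a new feature $x_{n+1}$, the methods release $\hat c=\bar Bx_{n+1}$ and $w^*(\hat c)$.

WQ print a single final projection onto an unspecified set, but analyze the unprojected average. That is the case $\mathcal B=\mathbb R^{d\times p}$ of (4). For a constrained output we project at every step, because a final projection alone can leave constant regret (Appendix F).

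**Lemma 1.** *Suppose that $\|U_t\|\le L$ and $\mathbb E[U_t\mid g_t]=\kappa g_t$ for a constant $\kappa\in(0,1]$. Then*

$$\mathcal R(\mathbb P)\le\frac{R^2}{2\kappa\eta T}+\frac{\eta}{2\kappa}\Big(5nL^2+\frac{9\kappa^2L^2T}{n}+m\sigma^2\Big)+\frac{\mu W^2}2.$$

## 4. The Exponential Descent Method

**Algorithm 1 (ED).** Run (4) with $\sigma=0$ and $U_t=\|g_t\|G_t$. With probability $e^\varepsilon/(e^\varepsilon+1)$, the unit vector $G_t$ is uniform on the hemisphere $\langle G_t,g_t\rangle\ge0$. Otherwise it is uniform on the opposite hemisphere.

By rotational symmetry about $g_t$, Lemma 1 applies with $\kappa=\tau\,\mathbb E|u_1|>0$, where $u$ is uniform on the unit sphere of $\mathbb R^m$.

The length of each step reveals $\|g_t\|$. As a result, WQ's Theorem 3 fails for the released prediction.

**Proposition 1.** *For every $T\ge2$, there is an instance on which ED is not $(\varepsilon',\delta)$-DP for any finite $\varepsilon'$ and any $\delta<1$.*

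The regret bound survives. Part (a) below uses the tuning of WQ's Theorem 4.

**Theorem 1 (Upper Bound).**

*(a) Take $T=n^2$, $0\le\mu\le\eta/2$ and*

$$\eta=\frac{R\sqrt\tau}{2n\sqrt{Q_E}},\qquad Q_E=\frac{L^2(1+n^2)}n+\frac{\tau(L^2+W^2)}4.$$

*Then*

$$\mathcal R(\mathbb P)\le\frac{R}{\kappa\sqrt\tau}\Big(\frac{7L}{\sqrt n}+\frac{3W}n\Big).$$

*(b) Take $T=\lceil n^2/\kappa^2\rceil$, $\eta=R/(L\sqrt{nT})$ and $\mu=0$. Then $\mathcal R(\mathbb P)\le12RL/\sqrt n$.*

The factor $1/(\kappa\sqrt\tau)$ in (a) is unavoidable (Appendix F). Part (b) gives the claimed rate uniformly in $\varepsilon$ and the dimensions. The next result contains WQ's Theorem 5.

**Theorem 2 (Lower Bound).** *On the cube instance, every algorithm has a distribution $\mathbb P$ for which*

$$\mathcal R(\mathbb P)\ge\frac1{2\sqrt n}\ge\frac14\Big(\frac1{\sqrt n}+\frac\tau n\Big).$$

## 5. The Gaussian Descent Method

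**Algorithm 2 (GD).** Run (4) with $U_t=g_t$ and $\sigma^2=8L^2T\ln(1/\delta)/(n\varepsilon)^2$.

**Theorem 3.** *For $\varepsilon\le1$, $\delta\le1/2$ and every $T$, GD is $(\varepsilon,\delta)$-DP.*

WQ write $d$ for the dimension of the noise. The noise is added to a gradient with $m$ entries, so we write $m$. With this reading, the next result is their Theorem 7 with its original tuning.

**Theorem 4 (Upper Bound).** *Let $\varepsilon>0$ and $0<\delta<1$. Take $T=n^2$, $0\le\mu\le\eta/2$ and*

$$\eta=\frac R{n\sqrt{2Q_G}},\qquad Q_G=\frac{L^2}2+\frac{m\sigma^2}2+\frac{W^2}4+\frac{L^2(1+n^2)}n.$$

*Then*

$$\mathcal R(\mathbb P)\le12RL\Big(\frac1{\sqrt n}+\frac{\sqrt{m\ln(1/\delta)}}{n\varepsilon}\Big)+\frac{3RW}n.$$

**Theorem 5 (Lower Bound).** *Let $0<\varepsilon\le1$, and suppose that $\Lambda:=\min\{d,\ln\frac1{200n\delta}\}\ge1$. On the cube instance, for every $(\varepsilon,\delta)$-DP algorithm and every $s\in\{1,\dots,p\}$, there is a distribution $\mathbb P$ for which*

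$$\mathcal R(\mathbb P)\ge\frac1{4\sqrt n}+\frac12\min\Big\{\frac1{\sqrt s},\ \frac{\sqrt{sd\Lambda}}{576\,n\varepsilon}\Big\}.$$

Consider the customary range $e^{-d}\le\delta\le n^{-1-\gamma}$, with $\gamma>0$ fixed and $n$ large in terms of $\gamma$. There $\Lambda=\Omega(\ln(1/\delta))$, and $s=1$ gives

$$\mathcal R(\mathbb P)=\Omega\Big(\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\}\Big).$$

This is WQ's Theorem 8 with a constant depending only on $\gamma$. An unrestricted uniform version is impossible: regret on a ball is at most $2RL$, while the printed expression is unbounded as $\varepsilon\to0$ or $\delta\to0$. For fixed $d,\varepsilon,\delta$, Theorem 2 already gives the printed rate without restrictions.

The choice $s=p$ shows that $m$ cannot be replaced by the cost dimension $d$ in Theorem 4. Take $p=d$, $n=\lceil d^{3/2}\rceil$, $\varepsilon=1$ and $\delta=n^{-2}$. The regret is then $\Omega(d^{-1/2})$, whereas the replacement would give $O(d^{-3/4})$.

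## 6. Conclusion

One potential function gives the regret of both methods, and it uses only convexity and Lipschitz continuity. The lower bounds rest on an instance where the SPO+ loss is affine. Gaussian descent is private, and for bounded $p$ it is minimax optimal in the customary range. Exponential descent converges but is not private. WQ's transfer from the SPO+ loss to the SPO loss is a separate claim, which we neither use nor prove.

## References

Abadi, M., A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. 2016. Deep learning with differential privacy. *ACM CCS*.

Bansal, N., A. Gupta. 2019. Potential-function proofs for gradient methods. *Theory of Computing* **15**. arXiv:1712.04581.

Bassily, R., V. Feldman, C. Guzmán, K. Talwar. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*. arXiv:2006.06914.

Bassily, R., V. Feldman, K. Talwar, A. Thakurta. 2019. Private stochastic convex optimization with optimal rates. *NeurIPS*. arXiv:1908.09970.

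Bassily, R., A. Smith, A. Thakurta. 2014. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.

Bousquet, O., A. Elisseeff. 2002. Stability and generalization. *Journal of Machine Learning Research* **2** 499–526.

Bun, M., J. Ullman, S. Vadhan. 2014. Fingerprinting codes and the price of approximate differential privacy. *STOC*. arXiv:1311.3158.

Canonne, C., G. Kamath, T. Steinke. 2020. The discrete Gaussian for differential privacy. *NeurIPS*.

Dwork, C., F. McSherry, K. Nissim, A. Smith. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.

Elmachtoub, A. N., P. Grigas. 2022. Smart "predict, then optimize". *Management Science* **68**(1) 9–26.

Steinke, T., J. Ullman. 2016. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality* **7**(2). arXiv:1501.06095.

Steinke, T., J. Ullman. 2017. Tight lower bounds for differentially private selection. *FOCS*. arXiv:1704.03024.

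Wang, S., H. Qin. Privacy-enhanced methods for the predict-then-optimize framework. Manuscript.

## A. Proof of Lemma 1

Let $B_t'$ be a second run of (4), with the same noises $\xi_t$ and with $z_1$ replaced by an independent copy. Continue both runs to time $T+1$, and put

$$\Delta_t=\|B_t-B_t'\|,\qquad r_t=\mathbb E\mathcal L_\mu(B_t)-\mathcal L_\mu(B^*).$$

The potential is

$$\Phi_t=\mathbb E\Big[\|B_t-B^*\|^2+\frac{n(T+1-t)}T\,\Delta_t^2\Big].$$

The algorithm treats the records symmetrically. Also, $B_t'$ has the law of $B_t$ and is independent of $z_1$. Convexity and the Lipschitz bound therefore give

$$\begin{aligned}\mathbb E\langle g_t,B_t-B^*\rangle&\ge\mathbb E\ell_\mu(B_t;z_1)-\mathcal L_\mu(B^*)\\&\ge\mathbb E\ell_\mu(B_t';z_1)-\mathcal L_\mu(B^*)-L\,\mathbb E\Delta_t=r_t-L\,\mathbb E\Delta_t.\end{aligned}$$

The subgradients of the $n-1$ shared losses are monotone, so

$$\langle g_t-g_t',B_t-B_t'\rangle\ge-2L\Delta_t/n.$$

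Now expand the two squares in the potential. Projection does not increase distances, and $\xi_t$ cancels between the runs. Hence

$$\begin{aligned}\mathbb E\|B_{t+1}-B^*\|^2&\le\mathbb E\|B_t-B^*\|^2-2\kappa\eta r_t+2\kappa\eta L\,\mathbb E\Delta_t+\eta^2(L^2+m\sigma^2),\\ \mathbb E\Delta_{t+1}^2&\le\mathbb E\Delta_t^2+\frac{4\kappa\eta L}n\,\mathbb E\Delta_t+4\eta^2L^2.\end{aligned}$$

The weight in $\Phi_t$ lies in $[0,n]$ and falls by $n/T$ at each step. Thus

$$\Phi_{t+1}-\Phi_t\le-2\kappa\eta r_t+\eta^2(5nL^2+m\sigma^2)+\mathbb E\Big[6\kappa\eta L\Delta_t-\frac nT\Delta_t^2\Big].$$

Whatever the value of $\Delta_t$, the last bracket is at most $9\kappa^2\eta^2L^2T/n$. Sum over $t\le T$, and use $\Phi_1\le R^2$ and $\Phi_{T+1}\ge0$:

$$\frac1T\sum_{t=1}^Tr_t\le\frac{R^2}{2\kappa\eta T}+\frac\eta{2\kappa}\Big(5nL^2+\frac{9\kappa^2L^2T}n+m\sigma^2\Big).$$

Jensen's inequality and (2) finish the proof. □

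## B. Proofs of Theorems 1 and 4

For $T=n^2$ and $\mu\le\eta/2$, Lemma 1 gives

$$\mathcal R(\mathbb P)\le\frac1\kappa\Big(\frac{R^2}{2\eta n^2}+\eta H\Big),\qquad H=7nL^2+\frac{m\sigma^2}2+\frac{W^2}4.$$

*Theorem 1(a).* Here $\sigma=0$ and $H\le7Q_E/\tau$, so $\mathcal R(\mathbb P)\le9R\sqrt{Q_E}/(2\kappa\sqrt\tau\,n)$. Now use $\sqrt{Q_E}\le\frac32L\sqrt n+\frac12W$.

*Theorem 4.* Here $\kappa=1$ and $H\le7Q_G$, so $\mathcal R(\mathbb P)\le4\sqrt2\,R\sqrt{Q_G}/n$. Now use $\sqrt{Q_G}\le2L\sqrt n+2L\sqrt{m\ln(1/\delta)}/\varepsilon+\frac12W$.

*Theorem 1(b).* Since $n^2\le\kappa^2T\le2n^2$, Lemma 1 gives

$$\mathcal R(\mathbb P)\le(1+5+18)\frac{RL\sqrt n}{2\kappa\sqrt T}\le\frac{12RL}{\sqrt n}.\qquad\square$$

## C. Proof of Theorem 2

We use Le Cam's two-point method. Let $x=e_1$ and $c=2\zeta\mathbf 1$, where the random sign $\zeta$ has mean $\pm\beta$ under $\mathbb P_\pm$ and mean $0$ under $\mathbb P_0$. Take $\beta=1/(4\sqrt n)$.

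For the output $B$, put $u=\langle\mathbf 1,Be_1\rangle/\sqrt d\in[-1,1]$. By (3),

$$\mathcal R(\mathbb P_\pm)=4\beta(1\mp\mathbb E_\pm u).$$

Under $\mathbb P_0^n$, the likelihood ratio of $\mathbb P_\pm^n$ has variance $(1+\beta^2)^n-1\le e^{1/16}-1<1/4$. Cauchy–Schwarz gives $|\mathbb E_\pm u-\mathbb E_0u|\le1/2$. For the sign with $\pm\mathbb E_0u\le0$, the regret is therefore at least $2\beta$. □

## D. Proof of Theorem 3

This is the standard moment calculation (Abadi et al. 2016, Canonne et al. 2020). The output is a function of the noisy gradients $(g_t+\xi_t)_{t<T}$, so it suffices to show that this sequence is private.

Let $h_t$ be the difference between the empirical gradients of two neighboring datasets at the same point $B_t$. Then $\|h_t\|\le2L/n$. Under the first dataset, the log-likelihood ratio of the sequence is

$$Y=\sum_{t<T}\frac{2\langle\xi_t,h_t\rangle+\|h_t\|^2}{2\sigma^2}.$$

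Integrating out the Gaussians from last to first gives $\mathbb Ee^{aY}\le e^{a(a+1)\rho}$ for $a>0$, where

$$\rho=\frac{2TL^2}{n^2\sigma^2}=\frac{\varepsilon^2}{4\ln(1/\delta)}.$$

Take $a=2\ln(1/\delta)/\varepsilon\ge1$, and note that $(1-e^{-u})_+\le u_+\le e^{au-1}/a$. For every event $E$,

$$\Pr\nolimits_{\mathcal D}[E]-e^\varepsilon\Pr\nolimits_{\mathcal D'}[E]\le\mathbb E(1-e^{\varepsilon-Y})_+\le\frac{e^{a(a+1)\rho-a\varepsilon-1}}a=\frac{e^{\varepsilon/2-1}}a\,\delta\le\delta.\qquad\square$$

## E. Proof of Theorem 5

By using only the first $s$ features and discarding the other columns of the output, we may assume $s=p$. Set

$$N=\Big\lceil\sqrt{d/\Lambda}\,\Big\rceil,\qquad\lambda=\frac{\sqrt m}{12N},\qquad q=\min\Big\{1,\frac{N\lambda^2}{2n\varepsilon}\Big\}.$$

We will find a distribution with regret at least $q/\sqrt p$. Since $N\le2\sqrt{d/\Lambda}$, this is at least the minimum in the theorem. Taking the worse of this distribution and the one from Theorem 2 then proves the claim.

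**[Part I] The distribution.** Draw $\Theta$ uniformly from $[-1,1]^{d\times p}$. Given $\Theta$, draw matrices $V_1,\dots,V_N\in\{\pm1\}^{d\times p}$, each with mean $\Theta$ and with all entries independent. Let $\bar V$ be their average.

A record from $\mathbb P_V$ is generated as follows. With probability $q$, choose a uniform label $(j,k)\in[N]\times[p]$ and return $(2V_je_k,e_k)$. Otherwise return the blank record $(2\cdot\mathbf 1,0)$.

Let $B$ be the algorithm's output on $n$ such records. By (3),

$$\mathbb E\,\mathcal R(\mathbb P_V)=\frac{4q}{p\sqrt d}\Big(\mathbb E\|\bar V\|-\mathbb E\langle B,\bar V\rangle\Big).$$

Jensen's inequality gives $\mathbb E\|\bar V\|\ge\mathbb E\|\Theta\|\ge\mathbb E\|\Theta\|_1/\sqrt m=\sqrt m/2$. It therefore suffices to prove $\mathbb E\langle B,\bar V\rangle\le\sqrt m/4$.

**[Part II] The rule of succession.** A coin with a uniform prior that shows $a$ heads in $N$ tosses has posterior mean $(a+1)/(N+2)$. Applied to each entry, this says $\mathbb E[\Theta\mid V]=\frac N{N+2}\bar V$. Given $V$, the output $B$ is independent of $\Theta$. Hence

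$$\mathbb E\langle B,\bar V\rangle=\frac{N+2}2\,\mathbb E\langle B,\bar V-\Theta\rangle.$$

Since $(N+2)\lambda\le3N\lambda=\sqrt m/4$, it remains to show

$$\mathbb E\langle B,\bar V-\Theta\rangle\le2\lambda.\tag{5}$$

**[Part III] Privacy.** Fix a label $(j,k)$ and put

$$y=(V_j-\Theta)e_k,\qquad Z(B)=\lambda\langle Be_k,y\rangle-\frac{\lambda^2}2\|Be_k\|^2.$$

Let $K$ be the number of records with this label. Let $B'$ be the output when those records are replaced by blanks.

Given $\Theta$, the vector $y$ is independent of $B'$. Its coordinates are independent and centered, and each lies in an interval of length $2$. Hoeffding's lemma states that such a coordinate satisfies $\mathbb Ee^{ty_i}\le e^{t^2/2}$ for all real $t$. Thus $\mathbb Ee^{Z(B')}\le1$.

Let $M=1+2\lambda\sqrt d$. Since $1+Z\le M$ and $1+u\le e^u$,

$$1+Z-\varepsilon K\le\phi:=\min\{e^{Z-\varepsilon K},M\}.$$

Apply (1) to $\phi$, conditionally on $\Theta$, $V$ and the labels, and then average. The factors $e^{\pm\varepsilon K}$ cancel, leaving

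$$\mathbb EZ(B)\le\varepsilon\,\mathbb EK+M\delta\,\mathbb E\big[Ke^{\varepsilon(K-1)}\big].\tag{6}$$

The count $K$ is binomial with parameters $n$ and $\pi=q/(Np)$. By the choice of $q$ and $N$,

$$2\varepsilon n\pi\le\frac{\lambda^2}p=\frac d{144N^2}\le\Lambda.$$

So the first term on the right of (6) is at most $\lambda^2/(2p)$. For the second, $e^\varepsilon-1\le2\varepsilon$ gives

$$\delta\,\mathbb E\big[Ke^{\varepsilon(K-1)}\big]=\delta n\pi\big(1+\pi(e^\varepsilon-1)\big)^{n-1}\le\delta n\pi e^\Lambda\le\frac1{200Np}.$$

Because $N\le m$, we have $12\lambda\sqrt m\ge1$, and so $M\le14\lambda\sqrt m=168N\lambda^2$. The second term is therefore at most $\lambda^2/p$.

We have shown $\mathbb EZ(B)\le3\lambda^2/(2p)$ for every label. Summing over $k$ and averaging over $j$ gives

$$\lambda\,\mathbb E\langle B,\bar V-\Theta\rangle\le\frac{3\lambda^2}2+\frac{\lambda^2}2\,\mathbb E\|B\|^2\le2\lambda^2,$$

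which is (5). □

## F. Counterexamples

None of the proofs above depends on this appendix. In each example $p=1$ and the iterates are unprojected, as in WQ.

*Proof of Proposition 1.* Use the cube with $d\ge2$, and let $x_{n+1}=1$. If every training feature is zero, then $\hat c=0$ surely.

Now replace one record by $(a\mathbf 1,1)$, where $a>2\eta LT+\mu$. All iterates have norm at most $\eta LT$, so the maximizer defining this record's loss is always $\mathbf 1/\sqrt d$. Hence $g_t=-4\cdot\mathbf 1/(n\sqrt d)$ for every $t$. Then $\bar B$ is a nontrivial weighted sum of independent atomless vectors, and $\hat c\ne0$ almost surely.

The event $\{\hat c=0\}$ thus has probabilities $1$ and $0$ on neighboring datasets. A final projection onto a ball centered at $0$ does not change this. □

*The factor in Theorem 1(a).* On the cube, let $\mathbb P$ be the point mass at $(2\cdot\mathbf 1,1)$. Then $B^*=\mathbf 1$ is a global minimizer, $R=\sqrt d$, and $\mathcal L(0)-\mathcal L(B^*)=RL$. Since $\|\mathbb EU_t\|\le\kappa L$ and $Q_E\ge nL^2$,

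$$\|\mathbb E\bar B\|\le\frac{\kappa\eta LT}2\le\frac{R\kappa\sqrt{\tau n}}4.$$

Jensen's inequality gives $\mathcal R(\mathbb P)\ge RL(1-\kappa\sqrt{\tau n}/4)$. At $n=\lfloor4/(\kappa^2\tau)\rfloor$ the regret is still at least $RL/2$. The factor $1/(\kappa\sqrt\tau)$ is therefore necessary up to a constant.

*A final projection alone.* Let $x=1$ and $S=[-1,1]\times[-2,2]$. Let $c=(2,2)$ with probability $2/3$, and $c=-(2,2)$ otherwise. Then

$$\mathcal L(b)=\frac43\sum_{j=1}^2j\,\big[2(1-b_j)_++(1+b_j)_+\big],$$

so $\mathcal L(b)-\mathcal L(\mathbf 1)\ge\frac43\|b-\mathbf 1\|_1$. By Lemma 1 with comparator $\mathbf 1$, the unprojected average of either method tends to $(1,1)$ in probability as $n\to\infty$. Its projection onto the unit disc tends to $(1,1)/\sqrt2$. The unique minimizer on that disc is $(1,2)/\sqrt5$, so the regret stays bounded away from zero.
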